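# Schrödinger meets Jarzynski: The Energy Cost of Controlled Monte Carlo Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Controlled Monte Carlo Diffusions (CMCD) learn a drift that steers annealed Langevin dynamics along a prescribed curve of densities. On the usual geometric curve, the exact drift can be exponentially large for multimodal targets. We determine the worst-case cost of an approximate drift.

Take a standard Gaussian prior $\pi_0$, noise level $\sigma$, and a geometric schedule that initially rests at the prior. Let the target $\pi_1$ have a smooth log-density with bounded Hessian, and let $H=D_{\mathrm{KL}}(\pi_1\|\pi_0)<\infty$. We construct a control that samples $\pi_1$ exactly, has CMCD loss at most $\varepsilon$, and has energy at most $\sigma^2(H+O(\varepsilon))^2/\varepsilon$. The bound involves neither the dimension, nor the Hessian bound, nor any isoperimetric constant. As $\varepsilon\to0$, its leading term is optimal in the worst case over targets, even among all curves that reweight the prior by a function of $\pi_1/\pi_0$.

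Both directions rest on an identity: CMCD with an energy penalty is a single Schrödinger problem, with a soft terminal constraint, for a faster uncontrolled diffusion tilted by a power of its Jarzynski weight. We deduce that discretised CMCD with the linear geometric schedule can reach an ELBO gap $\varepsilon$ using a number of steps and a Lipschitz constant that are polynomial in the dimension, the Hessian bound, $H$, $\sigma^{\pm1}$ and $1/\varepsilon$. These results concern the existence of controls, not the cost of training.

## 1 Introduction

Annealing (Neal, 2001) and learned transport are two standard approaches to sampling from an unnormalised density. The CMCD sampler of Vargas et al. (2024) combines them. Under a Poincaré inequality along the annealing path, they show that its objective has a unique gradient minimiser, which estimates the normalising constant with zero variance. This does not say how large a useful control has to be, and they leave the choice of annealing path open. We address both questions.

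**Controlled annealing.** Let $\pi_0=\mathcal N(0,I_d)$, and write the target as $\pi_1=\pi_0e^{-V}/Z$. Given an annealing path $(\pi_t)_{t\in[0,1]}$ with scores $s_t=\nabla\ln\pi_t$, CMCD uses one control $u$ in a forward and a reverse-time SDE,

$$
\mathrm dY_t=(\sigma^2s_t+u_t)(Y_t)\,\mathrm dt+\sigma\sqrt2\,\overrightarrow{\mathrm d}W_t,\qquad Y_0\sim\pi_0,\tag{1a}
$$

$$
\mathrm dY_t=(-\sigma^2s_t+u_t)(Y_t)\,\mathrm dt+\sigma\sqrt2\,\overleftarrow{\mathrm d}W_t,\qquad Y_1\sim\pi_1.\tag{1b}
$$

Denoting the path measures by $\overrightarrow{\mathbb P}^u$ and $\overleftarrow{\mathbb P}^u$, we consider the *loss* and the *energy*

$$
\mathcal L(u)=D_{\mathrm{KL}}\big(\overrightarrow{\mathbb P}^u\,\|\,\overleftarrow{\mathbb P}^u\big),\qquad 
\mathcal E(u)=\mathbb E_{\overrightarrow{\mathbb P}^u}\int_0^1|u_t(Y_t)|^2\,\mathrm dt .
$$

The loss is the gap between $\ln Z$ and the evidence lower bound (ELBO). The energy is $4\sigma^2$ times the KL divergence of the controlled dynamics from the uncontrolled one. Because the scores must be computable, the standard choice of path is the *geometric* one,

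$$
\pi_t\propto\pi_0^{1-\beta_t}\pi_1^{\beta_t}\propto\pi_0e^{-\beta_tV},\tag{2}
$$

where the schedule $\beta$ is nondecreasing from $\beta_0=0$ to $\beta_1=1$.

**Mass teleportation.** Zero loss forces $Y_t\sim\pi_t$ at all times. The least energy of such a control is the Wasserstein action of the path. Along (2), the weights of the modes can change after the modes have separated, so mass must cross regions of very low density (Máté & Fleuret, 2023; Chemseddine et al., 2025). The action can then be exponentially large (Guo et al., 2025b; Chen & Liu, 2026).

Guarantees for annealed Langevin dynamics are typically stated in terms of this action or a variant of it (Guo et al., 2025a,b; Nitanda et al., 2026), or in terms of functional inequalities along the path (Chehab et al., 2025; Habring & Zach, 2026). They inherit the exponential factor, which has motivated a search for other paths. However, a sampler only needs a small loss. This leads to the following problem.

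**Problem 1.** *Determine $\mathcal E^*(\varepsilon)=\inf\{\mathcal E(u):\mathcal L(u)\le\varepsilon\}$, and decide which computable annealing path makes it smallest.*

**Outline and contributions.** In Section 2 we identify the minimisation of $\mathcal E+\lambda\mathcal L$ with one Schrödinger problem (Theorem 2.2). For paths that initially rest at the prior, we express its value through the work statistics of uncontrolled annealing, up to a factor exponentially close to one.

In Section 3 we turn to the geometric path with such an initial rest. We bound $\mathcal E^*(\varepsilon)$ using only $H=D_{\mathrm{KL}}(\pi_1\|\pi_0)$ (Theorem 3.2), and we show that the worst case over smooth targets with $H\le H_0$ is

$$
\mathcal E^*(\varepsilon)\sim\frac{\sigma^2H_0^2}{\varepsilon},\qquad\varepsilon\to0 .
$$

No path of the form $\pi_0\Psi_t(\pi_1/\pi_0)$ improves this worst case (Theorem 3.3). On a bimodal example, controls that keep the *intermediate* importance weights moderate still need exponential energy (Proposition 3.4). Finally, Theorem 3.5 gives a polynomial guarantee for the discretised sampler with the linear schedule, for every smooth target with bounded log-density Hessian and finite $H$.

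## 2 From controlled annealing to a single Schrödinger bridge

### 2.1 The loss and the uncontrolled dynamics

We work under a qualitative regularity assumption. Its constants enter our bounds only where they are displayed.

**Assumption 2.1.** The function $V$ is smooth with bounded Hessian, and $H<\infty$. The function $\ln\pi_t(x)$ is continuous, and it is smooth in $(t,x)$ on each of finitely many closed time intervals covering $[0,1]$. Its spatial Hessian is bounded, and $|\partial_t\ln\pi_t(x)|\le C(1+|x|^2)$.

For such $V$, the geometric path satisfies the assumption whenever the schedule is continuous and piecewise smooth, as all our schedules are. We say that a path has a **hold of length $\tau>0$** if $\pi_t=\pi_0$ for $t\le\tau$.

A *control* is a Borel field $u$ for which (1a) has a weak solution of finite energy. We write $\rho_t$ for its marginals and set

$$
h_t=\ln\frac{\rho_t}{\pi_t},\qquad \|f\|^2=\int_0^1\!\!\int|f_t|^2\,\mathrm d\rho_t\,\mathrm dt .
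$$

By Nelson's relation, the backward drift of $\overrightarrow{\mathbb P}^u$ differs from the drift in (1b) by $-2\sigma^2\nabla h_t$. Girsanov's theorem therefore gives

$$
\mathcal L(u)=D_{\mathrm{KL}}(\rho_1\|\pi_1)+\sigma^2\|\nabla h\|^2.\tag{3}
$$

For non-Lipschitz controls we take (3) as the definition of the loss. Projecting $u$ onto the $L^2$-closure of gradient fields preserves $\rho$ and does not increase the energy. Thus restricting to such controls would not change $\mathcal E^*$.

For $\kappa>0$, let $\overrightarrow{\mathbb R}^\kappa$ and $\overleftarrow{\mathbb R}^\kappa$ be the laws of (1a) and (1b) with $u=0$ and with $\sigma^2$ replaced by $\kappa$. These describe ordinary annealing from the prior and reverse annealing from the target. Crooks' identity (Crooks, 1999; Vargas et al., 2024, Proposition 3.3) states that

$$
\frac{\mathrm d\overleftarrow{\mathbb R}^\kappa}{\mathrm d\overrightarrow{\mathbb R}^\kappa}=e^{-\mathcal W},\qquad \mathcal W=-\int_0^1\partial_t\ln\pi_t(Y_t)\,\mathrm dt.\tag{4}
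$$

Here $\mathcal W$ is the dissipated work, and $e^{-\mathcal W}$ is the normalised weight of Jarzynski (1997).

### 2.2 Penalising the energy

An energy penalty turns out to be equivalent to a change of diffusivity.

**Theorem 2.2 (Energy-regularised CMCD).** *Let $\lambda>0$, put $\kappa=\sqrt{\sigma^4+\lambda\sigma^2}$, and define*

$$
J(\mathbb P)=2(\kappa+\sigma^2)D_{\mathrm{KL}}(\mathbb P\|\overrightarrow{\mathbb R}^\kappa)+2(\kappa-\sigma^2)D_{\mathrm{KL}}(\mathbb P\|\overleftarrow{\mathbb R}^\kappa)+\frac{(\kappa-\sigma^2)^2}{\sigma^2}D_{\mathrm{KL}}(\mathbb P_1\|\pi_1).
$$

*(i) For every annealing path satisfying Assumption 2.1,*

$$
\min_u\{\mathcal E(u)+\lambda\mathcal L(u)\}=\min_{\mathbb P:\ \mathbb P_0=\pi_0}J(\mathbb P).\tag{5}
$$

*The two minimisers are unique, the control up to null sets, and they have the same time marginals.*

*(ii) Put $\alpha=\frac{\kappa-\sigma^2}{2\kappa}$, $q=\frac{4\kappa\sigma^2}{(\kappa+\sigma^2)^2}$, and*

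$$
\varphi(y)=\mathbb E_{\overleftarrow{\mathbb R}^\kappa}\big[e^{(1-\alpha)\mathcal W}\,\big|\,Y_1=y\big],\qquad 
\Phi=-\frac{4\kappa}{q}\ln\int\varphi^q\,\mathrm d\pi_1 .
$$

*If the path has a hold of length $\tau$, the minimum in (5) lies between $\Phi$ and $\coth(\kappa\tau)\,\Phi$.*

The proof realises the same curve of marginals at the two noise levels $\sigma^2$ and $\kappa$; see Appendix B.

**Remark 1 (One bridge instead of many).** By (4), the first two terms of $J$ add up to $4\kappa\,D_{\mathrm{KL}}(\mathbb P\|e^{-\alpha\mathcal W}\overrightarrow{\mathbb R}^\kappa)$. Hence (5) is a Schrödinger problem with an unnormalised prior and a penalised terminal marginal. Vargas et al. (2024, Proposition 3.4) describe the exact control as a limit of ever more bridges on ever shorter intervals. Every regularised control comes from one bridge, with no intermediate marginal constraints.

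The same change of noise level relates the cost of control to the errors of uncontrolled annealing, in both directions.

**Proposition 2.3 (Loss, energy and dissipation).** *Let Assumption 2.1 hold.*

*(i) Suppose the path has a hold of length $\tau$. For $\kappa>0$, put $\Gamma=\coth(\kappa\tau/2)\,D_{\mathrm{KL}}(\overleftarrow{\mathbb R}^\kappa\|\overrightarrow{\mathbb R}^\kappa)$. There is a control with $\rho_1=\pi_1$ and*

$$
\mathcal L(u)\le\frac{\sigma^2}{\kappa}\Gamma,\qquad \mathcal E(u)\le\frac{(\kappa+\sigma^2)^2}{\kappa}\Gamma.\tag{6}
$$

*(ii) For every path, every control and every $\kappa\ge\sigma^2$,*

$$
\sqrt{\mathcal E(u)}+\frac{\kappa-\sigma^2}{\sigma}\sqrt{\mathcal L(u)}\ \ge\ 2\sqrt{\kappa\,D_{\mathrm{KL}}(\rho_1\|\overrightarrow{\mathbb R}^\kappa_1)}.\tag{7}
$$

For $\mathcal L(u)=0$, inequality (7) is the action bound of Guo et al. (2025a).

## 3 Controlled annealing along the geometric path

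### 3.1 A bound without isoperimetry

To use (6), we need a bound on the dissipation that is uniform in $\kappa$ and does not rely on mixing. On the geometric path, reverse annealing never dissipates more than an instantaneous jump from the target to the prior.

**Proposition 3.1 (A Clausius-type inequality).** *For the geometric path with any nondecreasing schedule, and for every $\kappa>0$,*

$$
D_{\mathrm{KL}}(\overleftarrow{\mathbb R}^\kappa\|\overrightarrow{\mathbb R}^\kappa)\le H,\qquad D_{\mathrm{KL}}(\overleftarrow{\mathbb R}^\kappa_t\|\pi_0)\le H\quad\text{for all }t.
$$

Combining this with Proposition 2.3 gives the main upper bound. All proofs for this section are in Appendices C and D.

**Theorem 3.2 (The cost of a small loss).** *Consider the geometric path under Assumption 2.1.*

*(a) If the schedule has a hold of length $\tau$, then for every $\varepsilon>0$ there is a control with $\rho_1=\pi_1$ and*

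$$
\mathcal L(u)\le\varepsilon,\qquad 
\mathcal E(u)\le\frac{\sigma^2}{\varepsilon}\Big(H+\varepsilon+\frac{2\varepsilon}{\sigma^2\tau}\Big)^2.\tag{8}
$$

*(b) Suppose instead that $\beta_t=t$ and $\|\nabla^2V\|_{\mathrm{op}}\le\Lambda$. For every $\kappa\ge3$ there is a control with $\rho_1=\pi_1$ that satisfies (6) with $\Gamma$ replaced by*

$$
H_\kappa=\Big(\sqrt{H\coth(\kappa^{1/3}/2)}+\kappa^{-1/2}(2\Lambda+1)(\sqrt d+2\sqrt H)\Big)^2 .
$$

Since $H_\kappa\to H$ as $\kappa\to\infty$, removing the hold affects only lower-order terms.

**Remark 2 (Interpretation).** Informally, (3) compares scores at intermediate times, and scores are almost insensitive to the weights of separated modes. Our control follows the marginals of fast reverse annealing. It gives the modes their *final* weights while they are still connected, and so it need not move mass between them later.

### 3.2 Optimality of the geometric path

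Call $(\pi_t)$ a **ratio path** if it satisfies Assumption 2.1 and $\pi_t=\pi_0\Psi_t(\pi_1/\pi_0)$ for some functions $\Psi_t$. These functions may depend on the target in any way. Geometric paths with arbitrary schedules, arithmetic mixtures and the $q$-paths of Masrani et al. (2021) all have this form.

**Theorem 3.3 (Minimax energy).** *Fix $d\ge1$, $\sigma>0$, $H_0>0$, and a schedule $\beta$ with a hold. Let $\mathcal T$ be the set of targets satisfying Assumption 2.1 with $H\le H_0$, and let $\mathcal E^*_\beta$ denote $\mathcal E^*$ for the geometric path with schedule $\beta$. Then*

$$
\lim_{\varepsilon\to0}\ \varepsilon\sup_{\pi_1\in\mathcal T}\ \inf_{\text{ratio paths}}\mathcal E^*(\varepsilon)
=\lim_{\varepsilon\to0}\ \varepsilon\sup_{\pi_1\in\mathcal T}\mathcal E^*_\beta(\varepsilon)=\sigma^2H_0^2 .
$$

The lower bound uses bimodal targets. Fix a smooth probability density $\chi$ supported in $[0,1]$. For $p\in(0,\frac12]$ and $R\ge1$, let

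$$
\pi_1^{p,R}=(1-p)\,\pi_0+p\;\chi(\cdot-R)\otimes\mathcal N(0,I_{d-1}).\tag{9}
$$

These targets also show why it matters that CMCD scores whole trajectories. For a smooth Lipschitz control, define the running weight

$$
w_t=\exp\int_0^t\mathcal R_r(Y_r)\,\mathrm dr,\qquad \mathcal R_t=\partial_t\ln\pi_t+\nabla\cdot u_t+u_t\cdot s_t .
$$

The controlled Crooks identity on $[0,t]$ gives $\mathbb E[w_t1_B(Y_t)]=\pi_t(B)$ (Vaikuntanathan & Jarzynski, 2008; Vargas et al., 2024). The CMCD loss is $-\mathbb E\ln w_1$, which involves only the final weight.

**Proposition 3.4 (Exact and approximate controls).** *Fix $\sigma$ and consider the target $\pi_1^{1/2,R}$.*

*(i) Fix a geometric schedule with a hold. If $R\to\infty$ and $\varepsilon\to0$ with $\ln(1/\varepsilon)=o(R^2)$, then $\mathcal E^*(\varepsilon)\sim\sigma^2R^4/(16\varepsilon)$.*

*(ii) For all sufficiently large $R$, every ratio path has $\mathcal E^*(0)\ge e^{R^2/8}$. Moreover, on any ratio path, every smooth Lipschitz control with $\rho_1(x_1\ge R)\ge0.4$ and $\mathcal E(u)\le e^{R^2/8}$ satisfies*

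$$
\overrightarrow{\mathbb P}^u\Big(\min_t\ln w_t\le-\frac{R^2}4\Big)\ge\frac13,\qquad \mathbb E\int_0^1\mathcal R_t(Y_t)^2\,\mathrm dt\ge\frac{R^4}{48}.
$$

The last expression is the PINN objective of Albergo & Vanden-Eijnden (2025), evaluated along the sampler and with the exact free energies. On this example, a sampler that finds the second mode needs exponential energy to make that objective small, while polynomial energy suffices for the CMCD objective.

### 3.3 The discretised sampler

Algorithm 1 of Vargas et al. (2024) discretises (1). With $t_k=k/K$ and a control $f$, its forward and backward kernels are

$$
\mathcal N\Big(y+\tfrac1K(\sigma^2s_{t_k}+f_{t_k})(y),\tfrac{2\sigma^2}KI\Big),\qquad 
\mathcal N\Big(y+\tfrac1K(\sigma^2s_{t_{k+1}}-f_{t_{k+1}})(y),\tfrac{2\sigma^2}KI\Big).\tag{10}
$$

It returns the endpoint $Y_1$ of the forward chain and an unbiased estimate $\widehat Z$. The estimate equals $Z$ times the density of the backward chain with respect to the forward chain.

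**Theorem 3.5 (Polynomially many steps suffice).** *There is a universal constant $C$ with the following property. Let $V$ be smooth with $\|\nabla^2V\|_{\mathrm{op}}\le\Lambda$ and $H<\infty$, and use the geometric path with $\beta_t=t$. For $\sigma>0$ and $\varepsilon\in(0,1]$, put*

$$
N=\max\{2,d,\Lambda,H,\sigma,\sigma^{-1},\varepsilon^{-1}\}.
$$

*There is a vector field $f_t$, which is $N^C$-Lipschitz in space and not necessarily a gradient, such that for every $K\ge N^C$,*

$$
\ln Z-\mathbb E\ln\widehat Z\le\varepsilon .
$$

*In particular, $D_{\mathrm{KL}}(\mathrm{Law}(Y_1)\|\pi_1)\le\varepsilon$ and $\mathbb E|\widehat Z/Z-1|\le\sqrt{2\varepsilon}$.*

The noise level is prescribed here. The result does not come from sending $\sigma$ to zero and thereby switching off the annealing drift.

**Remark 3 (Further related work).** Polynomial guarantees without isoperimetry are known for denoising diffusions, given accurate scores of the noised target (Chen et al., 2023). Theorem 3.5 gives an analogue in which the path is geometric and the difference between the two drifts is fixed in advance.

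Several of our tools are known. Reverse annealing is the zero-variance proposal for Jarzynski's estimator (Hartmann et al., 2019; Zhang, 2021). Writing a Schrödinger cost as kinetic energy plus Fisher information is standard (Chen et al., 2016). Lemma B.1 is a Gaussian instance of the entropic Talagrand inequality of Conforti (2019). A reference process that forgets its initial state is also used by Domingo-Enrich et al. (2025) to remove an initial-marginal constraint. To our knowledge, the identity (5) and the resulting law relating loss and energy are new.

## 4 Discussion

The exact CMCD control can be a poor guide to the controls that achieve a small loss. Its energy may be exponential in the height of a barrier, whereas loss $\varepsilon$ on a geometric path with a hold costs at most about $\sigma^2H^2/\varepsilon$. Among ratio paths, the geometric path is already optimal in the sense of Theorem 3.3.

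We have not shown that training finds these controls, or that small networks represent them. The exponent in Theorem 3.5 is not optimised. We also bound the $L^1$ error of $\widehat Z$ and not its variance, and a corresponding result for the $\chi^2$-divergence remains open.

## A Stochastic analysis under finite energy

A *flow* is a pair $(\rho,v)$, where $\rho_t$ is a weakly continuous curve of probability measures with bounded second moments, such that

$$
\partial_t\rho+\nabla\cdot(\rho v)=0,\qquad \|v\|+\|\nabla\ln\rho\|<\infty .
$$

Since $s_t$ has linear growth, a flow also has $\|\nabla h\|<\infty$. We use five standard results.

**(F1)** A path measure with $\mathbb P_0=\pi_0$ has finite divergence from $\overrightarrow{\mathbb R}^\kappa$ if and only if it has noise $\sqrt{2\kappa}$ and drift $\kappa s_t(Y_t)+b_t$, where $b$ is adapted to the path and square-integrable. The divergence is then $\frac1{4\kappa}\mathbb E\int_0^1|b_t|^2\mathrm dt$ (Léonard, 2012).

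**(F2)** Consider an Itô process with constant nonzero isotropic noise and square-integrable drift, whose initial law has finite entropy and second moment. Its marginals satisfy $\|\nabla\ln\rho\|<\infty$. In the Markov case, Nelson's relation holds (Föllmer, 1986; Cattiaux et al., 2023).

**(F3)** Let $\kappa\ge0$. A weakly continuous probability solution of $\partial_t\rho+\nabla\cdot(\rho b)=\kappa\Delta\rho$ with $\|b\|<\infty$ is the curve of marginals of a weak solution of $\mathrm dY_t=b_t(Y_t)\mathrm dt+\sqrt{2\kappa}\,\mathrm dW_t$ (Trevisan, 2016; Ambrosio et al., 2008, Theorem 8.2.1).

**(F4)** Along a flow, $\int\ln\rho_t\,\mathrm d\rho_t$ is absolutely continuous with derivative $\int v_t\cdot\nabla\ln\rho_t\,\mathrm d\rho_t$. If $U$ has bounded Hessian, then $\int U\mathrm d\rho_t$ is absolutely continuous with derivative $\int v_t\cdot\nabla U\,\mathrm d\rho_t$ (Ambrosio et al., 2008, Chapter 10).

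**(F5)** For every probability measure $\mu$, $W_2^2(\mu,\pi_0)\le2D_{\mathrm{KL}}(\mu\|\pi_0)$ (Talagrand, 1996). In particular, $\pi_1$ has a finite second moment.

By (F2), (F3) and the Fokker–Planck equation, controls correspond to flows with $\rho_0=\pi_0$ through

$$
u=v+\sigma^2\nabla h.\tag{11}
$$

**Lemma A.1.** *Let $\mathbb P_0=\pi_0$ and $D_{\mathrm{KL}}(\mathbb P\|\overrightarrow{\mathbb R}^\kappa)<\infty$. The marginals of $\mathbb P$ form a flow with*

$$
\frac{\|v+\kappa\nabla h\|^2}{4\kappa}\le D_{\mathrm{KL}}(\mathbb P\|\overrightarrow{\mathbb R}^\kappa),\qquad 
\frac{\|v-\kappa\nabla h\|^2}{4\kappa}+D_{\mathrm{KL}}(\rho_1\|\pi_1)\le D_{\mathrm{KL}}(\mathbb P\|\overleftarrow{\mathbb R}^\kappa).\tag{12}
$$

*Conversely, every flow with $\rho_0=\pi_0$ arises from a path measure for which both inequalities are equalities.*

*Proof.* Take $b$ from (F1), and put $\bar b_t(y)=\mathbb E[b_t\mid Y_t=y]$. Second moments are bounded by Gronwall's inequality, so (F2) applies. The marginals form a flow with $v=\bar b-\kappa\nabla h$, and Jensen's inequality gives the first bound.

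By (F4),

$$
D_{\mathrm{KL}}(\rho_1\|\pi_1)=\int_0^1\!\!\int v\cdot\nabla h\,\mathrm d\rho_t\,\mathrm dt+\mathbb E_{\mathbb P}\mathcal W .
$$

Hence the second left-hand side in (12) minus the first equals $\mathbb E_{\mathbb P}\mathcal W$. By (4), the same holds for the right-hand sides. The two inequalities therefore have the same slack.

For the converse, apply (F3) with drift $\kappa s+v+\kappa\nabla h$. By (F1), the slack is zero. ∎

## B Proofs for Section 2

The next lemma corrects the initial marginal at an exponentially small cost.

**Lemma B.1.** *Suppose the path has a hold of length $\tau$, and put $\delta=(e^{2\kappa\tau}-1)^{-1}$. Let $D_{\mathrm{KL}}(\mathbb P\|\overrightarrow{\mathbb R}^\kappa)<\infty$, and suppose that $\mathrm d\mathbb P/\mathrm d\overrightarrow{\mathbb R}^\kappa$ depends only on $(Y_t)_{t\ge\tau}$. There is a measure $\mathbb P'$ with $\mathbb P'_0=\pi_0$ that agrees with $\mathbb P$ on $[\tau,1]$, and whose divergences from $\overrightarrow{\mathbb R}^\kappa$ and $\overleftarrow{\mathbb R}^\kappa$ each exceed those of $\mathbb P$ by at most $\delta\,D_{\mathrm{KL}}(\mathbb P\|\overrightarrow{\mathbb R}^\kappa)$.*

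*Proof.* Let $a=e^{-\kappa\tau}$. On $[0,\tau]$, the measure $\overrightarrow{\mathbb R}^\kappa$ is a stationary Ornstein–Uhlenbeck process. Given the path after $\tau$, we thus have $Y_0\sim\mathcal N(aY_\tau,(1-a^2)I)$, and $Y_0$ is joined to $Y_\tau$ by an Ornstein–Uhlenbeck bridge. The same conditional law holds under $\mathbb P$ and under $\overleftarrow{\mathbb R}^\kappa$, since both densities depend only on the path after $\tau$.

Let $S$ be the optimal transport map from $\mathbb P_\tau$ to $\pi_0$. Define $\mathbb P'$ by replacing the conditional mean $aY_\tau$ with $aS(Y_\tau)$, keeping the bridges. Then $\mathbb P'_0=\pi_0$. By the chain rule, both divergences increase by

$$
\frac{a^2}{2(1-a^2)}W_2^2(\mathbb P_\tau,\pi_0)\le\delta\,D_{\mathrm{KL}}(\mathbb P_\tau\|\pi_0)\le\delta\,D_{\mathrm{KL}}(\mathbb P\|\overrightarrow{\mathbb R}^\kappa).
$$

Here we used (F5) and $\overrightarrow{\mathbb R}^\kappa_\tau=\pi_0$. ∎

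### B.1 Proof of Theorem 2.2

(i) Expanding the squares gives

$$
\frac{\kappa+\sigma^2}{2\kappa}\|v+\kappa\nabla h\|^2+\frac{\kappa-\sigma^2}{2\kappa}\|v-\kappa\nabla h\|^2=\|v+\sigma^2\nabla h\|^2+\lambda\sigma^2\|\nabla h\|^2 .
$$

Also, $2(\kappa-\sigma^2)+(\kappa-\sigma^2)^2/\sigma^2=\lambda$. Combine these identities with (3), (11) and Lemma A.1. Every control yields a path measure with the same marginals and $J=\mathcal E+\lambda\mathcal L$. Every $\mathbb P$ with $\mathbb P_0=\pi_0$ and finite $J$ yields a control with the same marginals and $\mathcal E+\lambda\mathcal L\le J$. The two infima are therefore equal.

The functional $J$ is strictly convex, has weakly compact sublevel sets, and is finite at $\overrightarrow{\mathbb R}^\kappa$. It has a unique minimiser on the closed convex set $\{\mathbb P_0=\pi_0\}$, and this minimiser yields an optimal control. Any optimal control gives back the same measure, whose marginals and drift determine $\rho$ and $v$. This proves uniqueness of the control.

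(ii) By (4) and Jensen's inequality, $\int\varphi\,\mathrm d\pi_1\le1$. Since $q\in(0,1)$, we may define $\mathbb P^*$ by

$$
\mathbb P^*_1\propto\varphi^q\pi_1,\qquad \mathbb P^*(\cdot\mid Y_1=y)=\varphi(y)^{-1}e^{(1-\alpha)\mathcal W}\,\overleftarrow{\mathbb R}^\kappa(\cdot\mid Y_1=y).
$$

Using (4) and $1+(\kappa-\sigma^2)^2/(4\kappa\sigma^2)=1/q$, we obtain

$$
J(\mathbb P)=\Phi+4\kappa\int D_{\mathrm{KL}}\big(\mathbb P(\cdot|y)\,\|\,\mathbb P^*(\cdot|y)\big)\,\mathbb P_1(\mathrm dy)+\frac{4\kappa}qD_{\mathrm{KL}}(\mathbb P_1\|\mathbb P_1^*).
$$

This is the expectation of a pointwise identity between log-densities whose negative parts are integrable. Thus $J\ge\Phi=J(\mathbb P^*)$.

Because of the hold, Lemma B.1 applies to $\mathbb P^*$. Since $2\kappa D_{\mathrm{KL}}(\mathbb P^*\|\overrightarrow{\mathbb R}^\kappa)\le\Phi$, the corrected measure satisfies $J\le(1+2\delta)\Phi=\coth(\kappa\tau)\Phi$. ∎

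### B.2 Proof of Proposition 2.3

(i) Put $\Gamma_0=D_{\mathrm{KL}}(\overleftarrow{\mathbb R}^\kappa\|\overrightarrow{\mathbb R}^\kappa)$, which is finite by (4). Apply Lemma B.1 to $\overleftarrow{\mathbb R}^\kappa$, and then apply Lemma A.1. We obtain a flow from $\pi_0$ to $\pi_1$ with

$$
\|v+\kappa\nabla h\|+\|v-\kappa\nabla h\|\le2\sqrt{\kappa\Gamma_0}\,\big(\sqrt{1+\delta}+\sqrt\delta\big)=2\sqrt{\kappa\Gamma}.
$$

The triangle inequality yields

$$
\|v\|\le\sqrt{\kappa\Gamma},\qquad\|\nabla h\|\le\sqrt{\Gamma/\kappa}.\tag{13}
$$

Now (6) follows from (3) and (11).

(ii) By the converse part of Lemma A.1 and data processing,

$$
4\kappa\,D_{\mathrm{KL}}(\rho_1\|\overrightarrow{\mathbb R}_1^\kappa)\le\|v+\kappa\nabla h\|^2=\|u+(\kappa-\sigma^2)\nabla h\|^2 .
$$

It remains to use $\sigma\|\nabla h\|\le\sqrt{\mathcal L(u)}$. ∎

## C Proofs for Sections 3.1 and 3.2

### C.1 Proof of Proposition 3.1

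Let $\rho_t=\overleftarrow{\mathbb R}_t^\kappa$. By (F2), applied in reversed time, this is a flow with $v=\kappa\nabla h$. Define

$$
g(t)=D_{\mathrm{KL}}(\rho_t\|\pi_1),\qquad e(t)=\int V\,\mathrm d(\rho_t-\pi_1),\qquad A(t)=\int_t^1e\,\mathrm d\beta .
$$

Since $\nabla\ln(\rho_t/\pi_1)=\nabla h_t+(1-\beta_t)\nabla V$, (F4) gives

$$
\dot g=\kappa\int|\nabla h_t|^2\mathrm d\rho_t+(1-\beta_t)\dot e\ \ge\ (1-\beta_t)\dot e .
$$

Integrating over $[t,1]$ and using $g(1)=e(1)=0$, we find

$$
(1-\beta_t)\,e(t)\ge A(t)+g(t)\ge A(t).\tag{14}
$$

Let $t_1$ be the first time at which $\beta=1$. On $[t_1,1]$ we have $\rho_t=\pi_1$, so $g$, $e$ and $A$ vanish there. On $[0,t_1)$, inequality (14) shows that

$$
\frac{\mathrm d}{\mathrm dt}\frac{A}{1-\beta}=\dot\beta\,\frac{A-(1-\beta)e}{(1-\beta)^2}\le0 .
$$

The quotient $A/(1-\beta)$ is an average of $e$ over $[t,t_1]$, so it tends to zero as $t\uparrow t_1$. Hence $A\ge0$, and (14) then gives $e\ge g\ge0$.

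Finally, $\mathcal W=\int_0^1V(Y_t)\,\mathrm d\beta_t+\ln Z$ and $H=-\int V\mathrm d\pi_1-\ln Z$. Therefore

$$
D_{\mathrm{KL}}(\overleftarrow{\mathbb R}^\kappa\|\overrightarrow{\mathbb R}^\kappa)=H-A(0)\le H,\qquad 
D_{\mathrm{KL}}(\rho_t\|\pi_0)=H+g(t)-e(t)\le H.\qquad∎
$$

### C.2 Proof of Theorem 3.2

If $H=0$, take $u=0$. Assume now that $H>0$.

(a) Put $H'=H+2\varepsilon/(\sigma^2\tau)$ and $\kappa=\sigma^2H'/\varepsilon$. Proposition 3.1 and the inequality $\coth x\le1+1/x$ give $\Gamma\le H+2H/(\kappa\tau)\le H'$. Substituting into (6) proves (8).

(b) Let $\tau=\kappa^{-2/3}\le\frac12$. Take the flow constructed in Appendix B.2 for the schedule

$$
\tilde\beta_t=\min\{t,\,2(t-\tau)_+\}.
$$

Its marginals satisfy $D_{\mathrm{KL}}(\rho_t\|\pi_0)\le2H$. For $t\ge\tau$ this follows from Proposition 3.1. For $t\le\tau$ it follows from Lemma B.1 and data processing, since $\delta\le1$. By (F5), $\int|x|^2\mathrm d\rho_t\le(\sqrt d+2\sqrt H)^2$.

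The identity $\int(x+\nabla V)\,\mathrm d\pi_1=0$ gives

$$
|\nabla V(0)|\le(\Lambda+1)(\sqrt d+\sqrt{2H}).\tag{15}
$$

Consequently $\int|\nabla V|^2\mathrm d\rho_t\le G^2$, where $G=(2\Lambda+1)(\sqrt d+2\sqrt H)$.

Keep this flow, but measure $h$ against the path with $\beta_t=t$. This changes $\nabla h_t$ by $(t-\tilde\beta_t)\nabla V$, whose norm is at most $G\tau^{3/2}=G/\kappa$. Thus (13) holds with $H_\kappa$ in place of $\Gamma$, and the claim follows as before. ∎

### C.3 Proof of Theorem 3.3

For the target (9), the ratio $\pi_1/\pi_0$ is smooth, positive, and constant outside $\{R\le x_1\le R+1\}$. The target thus satisfies Assumption 2.1. Moreover, **every ratio path is proportional to $\pi_0$ on $\{x_1\le R\}$**. Convexity of relative entropy gives

$$
H\le p\big((R+1)^2/2+C_\chi\big),\tag{16}
$$

where $C_\chi$ depends only on $\chi$.

**Lemma C.1.** *Fix $\sigma$, and let $R\to\infty$ with $\varepsilon/p\to0$ and $\ln(1/\varepsilon)=o(R^2)$. Uniformly over ratio paths to $\pi_1^{p,R}$,*

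$$
\varepsilon\,\mathcal E^*(\varepsilon)\ge(1-o(1))\,\sigma^2(pR^2/2)^2 .
$$

*Proof.* Put $\bar H=pR^2/2$, $\kappa=\sigma^2\bar H/\varepsilon$ and $S=\{x_1\ge R\}$. Eventually $\kappa\ge\sigma^2$.

Under $\overrightarrow{\mathbb R}^\kappa$, the first coordinate agrees with a stationary Ornstein–Uhlenbeck process $\xi$ up to the first time $T$ at which $|\xi|\ge R$. The function $\psi(x)=e^{x^2/2}$ satisfies $\kappa(\psi''-x\psi')=\kappa\psi$. Dynkin's formula and stationarity give

$$
\mathbb E\big[\psi(\xi_{T\wedge1});|\xi_0|<R\big]\le(1+\kappa)\,\mathbb E\big[\psi(\xi_0);|\xi_0|<R\big]\le(1+\kappa)R .
$$

Adding the probability that $|\xi_0|\ge R$, we obtain

$$
\overrightarrow{\mathbb R}^\kappa_1(S)\le r:=(2+\kappa)Re^{-R^2/2}.
$$

The hypotheses imply $\ln(p/r)\sim R^2/2$.

Suppose that $\mathcal L(u)\le\varepsilon$. Since $\int(\sqrt{\rho_1}-\sqrt{\pi_1})^2\le D_{\mathrm{KL}}(\rho_1\|\pi_1)\le\varepsilon$, we have $\rho_1(S)\ge(\sqrt p-\sqrt\varepsilon)^2$. The variational formula for relative entropy, tested with $\ln(p/r)1_S$, yields

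$$
D_{\mathrm{KL}}(\rho_1\|\overrightarrow{\mathbb R}_1^\kappa)\ge\rho_1(S)\ln(p/r)-p\ge(1-o(1))\bar H .
$$

By (7),

$$
\sqrt{\mathcal E(u)}\ge(2-o(1))\sqrt{\kappa\bar H}-\frac{\kappa\sqrt\varepsilon}{\sigma}=(1-o(1))\frac{\sigma\bar H}{\sqrt\varepsilon}.\qquad∎
$$

To prove the theorem, take $R=\ln(1/\varepsilon)$ and choose $p$ so that the right-hand side of (16) equals $H_0$. Then $pR^2/2\to H_0$, and Lemma C.1 gives the lower bound for all ratio paths. The upper bound is (8), and the geometric path is itself a ratio path. ∎

### C.4 Proof of Proposition 3.4

Part (i) follows from Lemma C.1, (16) and (8).

For (ii), let $B=\{R-1\le x_1\le R\}$. Every ratio path satisfies

$$
\pi_t(B)\le\frac{\pi_0(x_1\ge R-1)}{\pi_0(x_1\le R)}\le e^{-(R-1)^2/2}.
$$

Let $\Theta$ be the time that $Y$ spends in $B$. Put $\Omega=\{\min_t\ln w_t>-R^2/4\}$ and $\theta=e^{-R^2/5}$. From $\mathbb E[w_t1_B(Y_t)]=\pi_t(B)$ and Markov's inequality,

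$$
\overrightarrow{\mathbb P}^u(\Omega,\ \Theta>\theta)\le e^{R^2/4+R^2/5-(R-1)^2/2}=o(1).
$$

A path that starts below the slab $B$ and ends in $\{x_1\ge R\}$ crosses the slab during an interval of length at most $\Theta$. In the slab, the first component of $s_t$ is $-x_1\le0$. If $\Theta\le\theta$, the crossing therefore requires

$$
1\le\Big(\theta\int_0^1|u_t(Y_t)|^2\mathrm dt\Big)^{1/2}+\sigma\sqrt2\sup_{|t-t'|\le\theta}|W^1_t-W^1_{t'}| .
$$

When $\mathcal E(u)\le e^{R^2/8}$, this event has probability at most $4\theta\,\mathcal E(u)+o(1)=o(1)$. The initial point lies below the slab with probability $1-o(1)$. Hence

$$
\overrightarrow{\mathbb P}^u(\Omega,\ Y_1^1\ge R)=o(1),
$$

uniformly over the paths and controls considered. It follows that $\overrightarrow{\mathbb P}^u(\Omega^c)\ge\frac13$ for large $R$. On $\Omega^c$, the Cauchy–Schwarz inequality gives $\int_0^1\mathcal R_t^2\,\mathrm dt\ge R^4/16$, which proves the bound on the residual.

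Finally, any control with $\mathcal L(u)=0$ has $\rho_t=\pi_t$, by (3). The argument above then applies with $w\equiv1$. If $\mathcal E(u)\le e^{R^2/8}$, it contradicts $\pi_1(x_1\ge R)\ge\frac12$. ∎

## D Discretisation: proof of Theorem 3.5

Put $\varepsilon_1=\varepsilon^2/100$, and write $I(\mu\|\pi)=\int|\nabla\ln(\mu/\pi)|^2\mathrm d\mu$. In Steps 1 and 2, the symbol $\mathsf p$ denotes a quantity bounded by a universal power of $N$. It may change between occurrences, but it does not depend on the parameters $M\ge1$ and $\eta,\theta\in(0,1]$ introduced below.

**Step 1: a regular flow.** Appendix C.2 provides a flow from $\pi_0$ to $\pi_1$ with $\sigma^2\|\nabla h\|^2\le\varepsilon_1$ and $\|v\|^2\le\mathsf p$. By (F3) with zero noise, there is a random path $X$ with marginals $\rho_t$ and $\mathbb E\int_0^1|\dot X_t|^2\mathrm dt\le\mathsf p$. Let

$$
B=\Big\{\int_0^1|\dot X_t|^2\mathrm dt>M^2\Big\},\qquad b=\Pr(B)\le\mathsf p/M^2 .
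$$

On $B$, set $X'_t=X_0$. On $B^c$, extend $\dot X$ periodically, convolve it with $\theta^{-1}\chi(\cdot/\theta)$, and integrate from $X_0$ to obtain $X'$. On $B^c$ we then have $X_1'=X_1$ and $|X'_t-X_t|\le2M\sqrt\theta$. In both cases, $|\dot X'|$ and $|\ddot X'|$ are bounded by a universal multiple of $M\theta^{-2}$. Put $r=2M\sqrt\theta+\sqrt b$, which will be at most one.

Let $\xi$ be independent of $X$, with density $k(z)\propto e^{-\sqrt{1+|z|^2}}$. Then $|\nabla\ln k|\le1$, $\|\nabla^2\ln k\|_{\mathrm{op}}\le1$ and $\mathbb E|\xi|^4\le\mathsf p$. Denote the laws of $X_t+\eta\xi$ and $X'_t+\eta\xi$ by $\tilde\rho_t$ and $\bar\rho_t$, and set

$$
g_t=\nabla\ln\bar\rho_t,\qquad\bar v_t(y)=\mathbb E[\dot X'_t\mid X_t'+\eta\xi=y].
$$

The pair $(\bar\rho,\bar v)$ is a flow. Differentiation under the expectation gives $|g|\le\eta^{-1}$ and $\|\nabla g\|_{\mathrm{op}}\le2\eta^{-2}$. It also shows that $g$, $\bar v$ and their first derivatives in $(t,y)$ are bounded by a polynomial in $M$, $\theta^{-1}$ and $\eta^{-1}$.

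**Step 2: its loss.** Since

$$
(\nabla\ln\tilde\rho_t-s_t)(y)=\mathbb E\big[\nabla h_t(X_t)+s_t(X_t)-s_t(y)\,\big|\,X_t+\eta\xi=y\big],
$$

we have $I(\tilde\rho_t\|\pi_t)\le2I(\rho_t\|\pi_t)+\mathsf p\eta^2$.

Define $F_t=|s_t|^2-|g_t|^2-2\nabla\cdot(g_t-s_t)$. For $\mu\in\{\bar\rho_t,\tilde\rho_t\}$, integration by parts gives $\int F_t\,\mathrm d\mu=I(\mu\|\pi_t)-I(\mu\|\bar\rho_t)$. Hence

$$
I(\bar\rho_t\|\pi_t)\le I(\tilde\rho_t\|\pi_t)+\int F_t\,\mathrm d(\bar\rho_t-\tilde\rho_t).
$$

The function $F_t-|s_t|^2$ is bounded in absolute value by $\mathsf p\eta^{-2}$, and

$$
\|\bar\rho_t-\tilde\rho_t\|_{L^1}\le2b+2M\sqrt\theta/\eta\le2r/\eta .
$$

Also, $\int|s_t|^2\mathrm d(\bar\rho_t-\tilde\rho_t)\le\mathsf pr$. On $B^c$, this follows from (15) and the Lipschitz bound on $s_t$. On $B$, discard the negative term and apply Cauchy–Schwarz, using the fourth moments of $X_0$ and $\xi$. Altogether,

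$$
I(\bar\rho_t\|\pi_t)\le2I(\rho_t\|\pi_t)+\mathsf p(\eta^2+r\eta^{-3}).\tag{17}
$$

We next treat the endpoints. By (15) and (F5),

$$
\ln\frac{\pi_0}{\pi_1}(x)=V(x)-\int V\mathrm d\pi_1-H\le\mathsf p(1+|x|^2).\tag{18}
$$

The law of $X_1'$ is a mixture, with weights $1-b$ and $b$, of measures dominated by $\pi_1/(1-b)$ and $\pi_0/b$. By convexity and (18), its divergence from $\pi_1$ is at most

$$
-(1-b)\ln(1-b)-b\ln b+\mathsf p\sqrt b\le\mathsf pr .
$$

Adding $\eta\xi$ does not decrease differential entropy, and it raises the mean of $-\ln\pi_1$ by at most $\mathsf p\eta^2$. At time zero, Jensen's inequality applies to $\bar\rho_0(y)=\mathbb E\,\pi_0(y-\eta\xi)$. These two observations give

$$
D_{\mathrm{KL}}(\bar\rho_1\|\pi_1)\le\mathsf p(r+\eta^2),\qquad\pi_0\le e^{\mathsf p\eta^2}\bar\rho_0.\tag{19}
$$

Choose $\eta^{-1}$, then $M$, then $\theta^{-1}$ to be sufficiently large universal powers of $N$. By (17) and (19),

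$$
D_{\mathrm{KL}}(\bar\rho_1\|\pi_1)+2\sigma^2\int_0^1I(\bar\rho_t\|\pi_t)\,\mathrm dt\le5\varepsilon_1,\qquad\pi_0\le e^{\varepsilon_1}\bar\rho_0.\tag{20}
$$

From now on $\mathsf p$ may absorb these parameters, but it does not depend on $K$.

**Step 3: the two chains.** Put $a=\bar v+\sigma^2g$ and $f=a-\sigma^2s$. The field $a$ is bounded by $\mathsf p$ and is $\mathsf p$-Lipschitz in $(t,y)$, so $f$ is $\mathsf p$-Lipschitz in space. Let $\bar{\mathbb P}$ be the diffusion with drift $a$ and noise $\sigma\sqrt2$, started from $\bar\rho_0$. Its marginals are $\bar\rho_t$, which have fourth moments at most $\mathsf p$. Its backward drift is $a-2\sigma^2g$.

Interpolate the chains (10) by freezing their drifts on each time step. Let $\overrightarrow{\mathbb Q}$ be the forward interpolation, started for now from $\bar\rho_0$. Let $\overleftarrow{\mathbb Q}$ be the backward interpolation started from $\pi_1$.

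Under $\bar{\mathbb P}$, the density $\mathrm d\overrightarrow{\mathbb Q}/\mathrm d\bar{\mathbb P}$ is the stochastic exponential of $\int\vartheta_t\cdot\mathrm dW_t$, where

$$
|\vartheta_t|\le\mathsf p\,(K^{-1}+|W_t-W_{t_k}|),\qquad t\in[t_k,t_{k+1}].
$$

By Cauchy–Schwarz, its second moment is at most $\big(\mathbb E\exp(6\int_0^1|\vartheta_t|^2\mathrm dt)\big)^{1/2}$. Jensen's inequality in time and the Gaussian moment generating function then give, for $K\ge\mathsf p$,

$$
\chi^2(\overrightarrow{\mathbb Q}\|\bar{\mathbb P})\le\mathsf p/K.\tag{21}
$$

Let $\ell=\ln(\mathrm d\bar{\mathbb P}/\mathrm d\overleftarrow{\mathbb Q})$ and $c=a-2\sigma^2s$. The backward drifts of these two measures differ by

$$
-2\sigma^2(g_t-s_t)(Y_t)+\big(c_t(Y_t)-c_{t_{k+1}}(Y_{t_{k+1}})\big).
$$

The second term has mean square at most $\mathsf p/K$, and the whole expression has fourth moment at most $\mathsf p$. The endpoint term $\ln(\bar\rho_1/\pi_1)(Y_1)$ has second moment at most $\mathsf p$. Indeed, its positive part is at most $\mathsf p(1+|Y_1|^2)$ by (18) and $\bar\rho_1\le\eta^{-d}\sup k$, while its negative part exceeds $z$ with probability at most $e^{-z}$. Girsanov's theorem in reversed time and (20) now give

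$$
\mathbb E_{\bar{\mathbb P}}\,\ell\le5\varepsilon_1+\mathsf p/K,\qquad\mathbb E_{\bar{\mathbb P}}\,\ell^2\le\mathsf p .
$$

Together with (21), this implies

$$
D_{\mathrm{KL}}(\overrightarrow{\mathbb Q}\|\overleftarrow{\mathbb Q})
=D_{\mathrm{KL}}(\overrightarrow{\mathbb Q}\|\bar{\mathbb P})+\mathbb E_{\overrightarrow{\mathbb Q}}\,\ell
\le\frac{\mathsf p}K+\mathbb E_{\bar{\mathbb P}}\,\ell+\sqrt{\frac{\mathsf p}K\,\mathbb E_{\bar{\mathbb P}}\,\ell^2}\le6\varepsilon_1
$$

for $K\ge N^C$.

**Step 4: starting from the prior.** Let $\overrightarrow{\mathbb Q}'$ be the forward interpolation started from $\pi_0$. By (20), $\overrightarrow{\mathbb Q}'\le e^{\varepsilon_1}\overrightarrow{\mathbb Q}$. Pinsker's inequality implies the general bound

$$
\mathbb E_P\Big|\ln\frac{\mathrm dP}{\mathrm dQ}\Big|\le D_{\mathrm{KL}}(P\|Q)+\sqrt{2D_{\mathrm{KL}}(P\|Q)} .
$$

Consequently,

$$
D_{\mathrm{KL}}(\overrightarrow{\mathbb Q}'\|\overleftarrow{\mathbb Q})\le\varepsilon_1+e^{\varepsilon_1}\big(6\varepsilon_1+\sqrt{12\varepsilon_1}\big)\le\varepsilon .
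$$

Restricting to the grid does not increase this divergence, and on the grid it equals $\ln Z-\mathbb E\ln\widehat Z$. The remaining two claims follow from data processing and Pinsker's inequality. ∎
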